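\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\HH}{^{\rm H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Hierarchically Block-Sparse Recovery From a\\ Nearly Linear Number of Deterministic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a deep hierarchical structure removes the square-root bottleneck of deterministic compressed sensing. Consider hierarchically block-sparse signals of length $N$, with block length $d$, mode sparsities $k_1,\dots,k_n$ and total block sparsity $K=k_1\cdots k_n$. For every $\varepsilon>0$ we construct an explicit sign matrix with hierarchical restricted isometry constant at most $\delta$ and at most $dK^{1+\varepsilon}(\delta^{-1}\max_t k_t\log 2N)^{C(\varepsilon)}$ rows. At least $dK$ rows are necessary, so the exponent is asymptotically optimal for deep balanced hierarchies. Neither the aspect ratio nor the block length is restricted. The rows are selected from a Kronecker product of incoherent matrices by a rule that does not depend on the factors. We also give a recursive block selection algorithm that stably recovers every such signal, from any hierarchical prior estimate, at a cost per iteration that is nearly linear in $K$ and depends on the sum of the mode dimensions in place of their product.
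\end{abstract}

\begin{IEEEkeywords}
Deterministic sensing matrices, hierarchical compressed sensing, mutual incoherence property, restricted isometry property, square-root bottleneck.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing (CS) acquires a sparse signal from a number of linear measurements close to its number of nonzero entries \cite{Donoho,CT}. The matrices that achieve this with Euclidean stability are drawn at random, and no efficient test is known that confirms that a given draw is good. In this paper, we show that randomness can be dispensed with, at a small cost, when the signal has a sufficiently deep hierarchical structure.

\emph{Deterministic CS:} Let
\begin{equation}\label{system}
\mb y=\mb D\mb x+\mb e,
\end{equation}
where $\mb D\in\C^{M\times N}$, the signal $\mb x$ has at most $K$ nonzero entries, and $\mb e$ is noise. Stable recovery of all such signals follows from the restricted isometry property (RIP). Random matrices have the RIP with $M=O(K\log N)$, but certifying it is NP-hard \cite{BDMS}. The mutual incoherence property (MIP) is easy to check \cite{Tropp04} and holds for explicit matrices \cite{DeVore}, but it requires $M$ of order $K^2$. Closing this gap, known as the square-root or quadratic bottleneck, was posed as a problem by Tao \cite{Tao}. Bourgain \emph{et al.} \cite{BDFKK} reached $M=K^{2-\varepsilon_0}$ for a tiny $\varepsilon_0>0$. To our knowledge, the best published exponent is $M=K^{3/2+o(1)}$, due to K\"ummerle and Mixon \cite{KM}. In both results $N$ is only slightly larger than $M$. Explicit schemes with nearly linearly many rows are known for $\ell_1$ error guarantees, see for instance \cite{CI}, but they do not provide Euclidean restricted isometries.

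\emph{Hierarchical CS (HCS):} In HCS, the sparsity is organized in nested modes \cite{Roth20,Lu}. Write $[a]=\{0,\dots,a-1\}$.

\begin{definition}
For $\Xi\subseteq[N_1]\times\cdots\times[N_n]$, let $\Xi_t$ be the set of prefixes of length $t$ of its elements. We call $\Xi$ a \emph{hierarchical support} of order $(k_1,\dots,k_n)$ if, for each $t$, every element of $\Xi_{t-1}$ has at most $k_t$ extensions in $\Xi_t$. A vector of length $N=N_1\cdots N_nd$, with blocks $\mb x[i]\in\C^d$ indexed by $i\in[N_1]\times\cdots\times[N_n]$, is \emph{hierarchically block-sparse} if the indices of its nonzero blocks form a hierarchical support. We put $K=k_1\cdots k_n$.
\end{definition}

Recovery in this model is governed by the hierarchical RIP (HiRIP), which Gaussian matrices possess \cite{Roth20}. Roth \emph{et al.} \cite{Roth18} proved that a Kronecker product of matrices with RIP constants $\delta_t$ has HiRIP constant at most $\prod_t(1+\delta_t)-1$; see \cite{Flinth} for extensions. This gives two deterministic designs. One uses incoherent factors, and so pays $k_t^2$ rows in each mode. The other certifies small factors by exhaustive search. Its errors add up over the modes, and it is observed in \cite[Sec.~III]{Roth18} that the resulting number of measurements is again quadratic in $K$.

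\emph{Computable guarantees for HCS:} Motivated in part by the hardness of checking the RIP, Lu \emph{et al.} \cite{Lu} recently developed MIP-type conditions for a recursive greedy algorithm that uses prior support information (PSI). They ask whether the hierarchy itself improves recovery conditions. In quantitative form, \emph{can the hierarchy lower the number of deterministic measurements from quadratic to nearly linear in $K$?} If so, \emph{can a recursive selection of blocks recover every signal from that many measurements, whatever the quality of the PSI?}

We answer both questions positively for deep hierarchies. The contributions are the following.
\begin{enumerate}
\item We construct explicit sign matrices with the HiRIP and $dK^{1+\varepsilon}$ rows, up to a factor polynomial in the sparsity of a \emph{single} mode and in $\log N$ (\textbf{Theorem~\ref{thm:main}}). With $n$ modes of equal sparsity, the exponent of $K$ tends to the optimal value $1$ as $n$ grows (\textbf{Corollary~\ref{cor:rate}}).
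\item The construction rests on one explicit list of rows that preserves the HiRIP of every Kronecker product of bounded RIP matrices of given heights and orders (\textbf{Theorem~\ref{thm:rows}}). It therefore also gives multidimensional Fourier measurements (\textbf{Corollary~\ref{cor:fourier}}).
\item We give a recursive algorithm that converges geometrically from any hierarchical prior estimate and never scans all $N$ coordinates (\textbf{Theorem~\ref{thm:alg}}).
\item We show that cumulative coherence cannot certify such results, even when it is restricted to hierarchical supports (\textbf{Proposition~\ref{prop:welch}}).
\end{enumerate}

Our tools come from pseudorandomness. Sampling with bounded independence is classical \cite{BR} and is applied to matrices in \cite{XZ}. Condensers with constantly many outputs are due to Barak \emph{et al.} \cite{BKSSW} and Raz \cite{Raz}, and Zuckerman \cite{Zuc} built them from point--line incidences. The reuse of earlier random choices goes back to generators such as \cite{NZ}; see also \cite{DMOZ}. The new step is to treat the row index, weighted by the energy of the measured signal, as a weak random source, and to use the \emph{mode index} as the seed of a condenser.

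\textbf{Section~II} fixes the notation and describes the algorithm. \textbf{Section~III} states the main results, and \textbf{Section~IV} discusses consequences and limitations. The theorems are proved in \textbf{Section~V}, \textbf{Section~VI} concludes, and the remaining proofs are in the Appendix.

\section{Preliminaries}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. For a set $\Gamma$ of block indices, $\mb D_\Gamma$ consists of the corresponding columns of $\mb D$. For a prefix $v$, the vector $\mb x[v]$ collects the blocks whose indices begin with $v$, and the one-symbol extensions of $v$ are its \emph{children}. The symbol $\E_u$ denotes the uniform average over $u$. The constants $c,C_0,C_1,C_2$ are positive and absolute. We write
\[
k_*=\max_t k_t,\qquad L=\lceil\log_2 2N\rceil .
\]
The matrix $\mb H$ consists of the first $d$ columns of the orthonormal Walsh--Hadamard matrix of order $2^{\lceil\log_2d\rceil}$. It has fewer than $2d$ rows, and $\mb H\HH\mb H=\mb I$.

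\subsection{Mathematical Formulation}
We assume that $N_t\ge2$ and $1\le k_t\le N_t$, so that $n\le L$. \textbf{Theorem~\ref{thm:rows}} and the lemmas allow arbitrary positive integers $N_t$ and $k_t$.

\begin{definition}
The HiRIP constant $\delta^{(j)}(\mb D)$ is the maximum of $\|\mb D_\Gamma\HH\mb D_\Gamma-\mb I\|$ over all unions $\Gamma$ of $j$ hierarchical supports.
\end{definition}

Recovery algorithms need $\delta^{(3)}$. We work with unions because tripling each $k_t$ would multiply $K$ by $3^n$. Some hierarchical support has $K$ elements, so $\delta^{(1)}(\mb D)<1$ forces $M\ge dK$.

\subsection{Recovery Algorithm}
For $1\le t\le n$, let $\mb P_t$ be a matrix with columns indexed by $[N_1]\times\cdots\times[N_t]$. Let $\mb Q_t$ be a matrix with $N_{t+1}\cdots N_nd$ columns, where $\mb Q_n=\mb H$. Algorithm~\ref{alg} uses the measurement matrix
\begin{equation}\label{stack}
\mb D=\frac1{\sqrt n}\begin{bmatrix}\mb P_1\otimes\mb Q_1\\ \vdots\\ \mb P_n\otimes\mb Q_n\end{bmatrix},
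\end{equation}
and we split $\mb y$ and $\mb e$ accordingly into parts $\mb y_t$ and $\mb e_t$. Like the algorithm of \cite{Lu}, it descends through the modes and keeps the children with the largest block statistics. Its update is that of model-based iterative thresholding \cite{BCDH,Roth20}. The use of one sketch for each depth follows the dyadic search for heavy hitters \cite{CM}.

\begin{algorithm}
\caption{Recursive block thresholding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The measurements $\mb y$ and a hierarchically block-sparse initial estimate $\mb x^0$.
\FOR{$l=0,1,2,\dots$}
\STATE Let $V_0$ consist of the empty prefix.
\FOR{$t=1,\dots,n$}
\STATE For $v\in V_{t-1}\times[N_t]$, compute the block $\mb w_t[v]$ of
$\mb w_t=(\mb I\otimes\mb Q_t)\mb x^l+(\mb P_t\HH\otimes\mb I)\big(\sqrt n\,\mb y_t-(\mb P_t\otimes\mb Q_t)\mb x^l\big)$.
\STATE Form $V_t$ by keeping, for each element of $V_{t-1}$, its $k_t$ children $v$ with the largest $\|\mb w_t[v]\|$.
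\ENDFOR
\STATE Set $\mb x^{l+1}[v]=\mb H\HH\mb w_n[v]$ for $v\in V_n$, and $\mb x^{l+1}[v]=\mb 0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

We first state three lemmas, which are proved in the Appendix. We then give the constructions and the recovery guarantee.

\subsection{Useful Foundations}
Fix an integer $s\ge9$, and define
\begin{equation}\label{par}
J=\lceil182\ln 2s\rceil,\quad \Lambda=4Js^2,\quad r=\Lambda^J,\quad p=\frac rs,\quad \nu=p\Big(\frac32\Big)^J,\quad m=\Big\lfloor\frac\nu r\Big\rfloor,\quad n_0=mr .
\end{equation}
Here $p$ is divisible by $4^J$, so all these numbers are integers. Since $(3/2)^J\ge4s^2$, we have
\begin{equation}\label{par2}
p\ge\max\{360,2s\},\qquad \nu\ge4sr,\qquad \nu/2\le n_0\le\nu,\qquad n_0=\exp(O(\log^2s)).
\end{equation}
Let $C_0\ge100$ be a sufficiently large absolute constant. Let $g\ge C_0n_0^2$ be a power of two, and put $q=g^s$. Let $\Sigma$ be the additive group of polynomials of degree less than $p$ over $\F_q$. Its elements are called \emph{seeds}, and $|\Sigma|=q^p=g^r$.

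The first lemma is a pathwise version of the Kronecker product bound of \cite{Roth18}.

\begin{lemma}\label{lem:path}
Let $\mb A_t$ have $N_t$ columns for $1\le t\le r$, and let $\Xi\subseteq[N_1]\times\cdots\times[N_r]$. For $i\in\Xi$, put $S_t(i)=\{j:(i_1,\dots,i_{t-1},j)\in\Xi_t\}$. Let $\lambda_t^-(i)$ and $\lambda_t^+(i)$ be the smallest and largest eigenvalues of the Gram matrix of the columns of $\mb A_t$ in $S_t(i)$. Then every $\mb f$ supported in $\Xi$ satisfies
\[
\sum_{i\in\Xi}|\mb f(i)|^2\prod_{t=1}^r\lambda_t^-(i)\le\|(\mb A_1\otimes\cdots\otimes\mb A_r)\mb f\|^2\le\sum_{i\in\Xi}|\mb f(i)|^2\prod_{t=1}^r\lambda_t^+(i).
\]
\end{lemma}

The second lemma subsamples one mode. For $k\le q/g^8$, let $Y_k$ consist of the first $kg^5$ elements of $\F_q$ in a fixed order.

\begin{lemma}\label{lem:sample}
Let $\mb B$ have rows indexed by $\F_q$ and entries of modulus at most $1$. Let $S$ be a set of at most $k\le q/g^8$ columns with $\|q^{-1}\mb B_S\HH\mb B_S-\mb I\|\le1/g$. For $\sigma\in\Sigma$, let $\mb A^\sigma$ have the entries $|Y_k|^{-1/2}\mb B(\sigma(y),j)$, with rows indexed by $y\in Y_k$. Then $\|\mb A^\sigma_S\|^2\le q$ for every $\sigma$, and all but at most $g^{-p/2}|\Sigma|$ seeds satisfy
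\begin{equation}\label{good}
\|(\mb A^\sigma_S)\HH\mb A^\sigma_S-\mb I\|\le2/g .
\end{equation}
\end{lemma}

The third lemma is a condenser of the type constructed in \cite{BKSSW,Raz,Zuc}. We prove the quantitative form that we need.

\begin{lemma}\label{lem:cond}
There are explicit maps $\pi_1,\dots,\pi_r:[q^\nu]\to\Sigma$ with the following property. For any sets $\mathcal B_1,\dots,\mathcal B_r\subseteq\Sigma$, each of size at most $g^{-p/2}|\Sigma|$, all but at most $g^{\nu/2}$ elements $z\in[q^\nu]$ satisfy
\[
|\{t:\pi_t(z)\in\mathcal B_t\}|\le\frac p{4s}.
\]
\end{lemma}

\subsection{Explicit Restricted Isometries}

\begin{theorem}\label{thm:main}
For $0<\varepsilon\le1$ there is $C(\varepsilon)=\exp(O(\log^2(2/\varepsilon)))$ such that the following holds. For all $n$, $d$, $N_1,\dots,N_n$, $k_1,\dots,k_n$ and $0<\delta\le1/2$, there is a matrix $\mb D\in\{\pm M^{-1/2}\}^{M\times N}$ with $\delta^{(3)}(\mb D)\le\delta$ and
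\begin{equation}\label{mainbound}
M\le\overline M\triangleq d\,K^{1+\varepsilon}\Big(\frac{k_*L}{\delta}\Big)^{C(\varepsilon)} .
\end{equation}
After deterministic preprocessing in time polynomial in $\overline M$, each entry can be computed in time polynomial in $\log M$ and $L$. For every hierarchical support $\Xi$, the matrices $\mb D_\Xi$ and $\mb D_\Xi\HH$ can be applied with at most $\overline M$ arithmetic operations. If $d$ and all $N_t$ are powers of two, every row of $\sqrt M\,\mb D$ is a Walsh function.
\end{theorem}

\begin{corollary}\label{cor:rate}
The matrices of \textbf{Theorem~\ref{thm:main}} can be chosen to satisfy the following bounds.
\begin{enumerate}
\item If $k_*L/\delta=K^{o(1)}$, then $M\le dK^{1+o(1)}$.
\item If $k_1=\dots=k_n=k$ and $L/\delta\le k$, then $M\le dK^{1+\varepsilon_n}$, where $\varepsilon_n=O\big(e^{-c\sqrt{\log n}}\big)$.
\end{enumerate}
\end{corollary}

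For the first part, let $\varepsilon$ tend to zero slowly. For the second part, (\ref{mainbound}) gives the exponent $1+\varepsilon+2C(\varepsilon)/n$. When $c$ is small and $n$ is large, $\varepsilon=2e^{-c\sqrt{\log n}}$ makes $C(\varepsilon)\le\sqrt n$. For bounded $n$, take $\varepsilon=1$.

The first part includes fixed $\delta$, fixed mode parameters $2\le k_t<N_t$, and $n\to\infty$. In the second part, a fixed large depth already gives an exponent below $3/2$, or below any other number greater than $1$. Moreover, $N$ may be as large as $2^{\delta k-2}$.

\textbf{Theorem~\ref{thm:main}} is deduced from the following statement, which uses the parameters in (\ref{par}).

\begin{theorem}\label{thm:rows}
Let $k_1,\dots,k_{n_0}\le q/g^8$. There is an explicit list $\Omega$ of $M=g^{8n_0}k_1\cdots k_{n_0}$ points of $\F_q^{n_0}$, with repetitions allowed, that has the following property. For $1\le t\le n_0$, let $\mb B_t\in\C^{q\times N_t}$ be any matrix with entries of modulus at most $1$ such that
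\begin{equation}\label{base}
\|q^{-1}(\mb B_t)_S\HH(\mb B_t)_S-\mb I\|\le1/g\qquad\text{whenever }|S|\le k_t .
\end{equation}
Then the matrix with entries $M^{-1/2}\prod_t\mb B_t(\omega_t,i_t)$, where $\omega\in\Omega$, has $\delta^{(1)}\le8n_0/g$ for the order $(k_1,\dots,k_{n_0})$.
\end{theorem}

\begin{remark}
The mechanism is as follows. By \textbf{Lemma~\ref{lem:sample}}, a mode costs little more than $k_t$ rows if it is given a good seed. Listing independent seeds for all modes is too expensive. Sharing one seed among $r$ modes is cheap, but a signal may make that seed bad in all $r$ modes, and the distortions then multiply. We therefore shift the shared seed in mode $t$ by $\pi_t(z)$, where $z$ is the row index of the matrix already built for the inner modes. By \textbf{Lemma~\ref{lem:cond}}, only a few modes can then fail together, unless $z$ lies in a small exceptional set. That set carries little energy because the entries are bounded.
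\end{remark}

\subsection{Recovery Guarantee}

\begin{theorem}\label{thm:alg}
Let $0<\varepsilon\le1$ and $\delta=1/(8n)$. Let $\mb P_t$ be the matrix of \textbf{Theorem~\ref{thm:main}} for the modes $1,\dots,t$ and block length $1$. For $t<n$, let $\mb Q_t$ be that matrix for the modes $t+1,\dots,n$ and block length $d$. Then the matrix (\ref{stack}) has at most
\[
\overline M'=dK^{1+\varepsilon}(k_*L)^{O(C(\varepsilon))}
\]
rows. For all hierarchically block-sparse $\mb x$ and $\mb x^0$ and all $\mb e$, the iterates of Algorithm~\ref{alg} satisfy
\[
\|\mb x^l-\mb x\|\le4^{-l}\|\mb x^0-\mb x\|+3\sqrt n\,\|\mb e\| .
\]
One iteration takes $O(\overline M'(N_1+\dots+N_n))$ arithmetic operations.
\end{theorem}

\begin{remark}
PSI enters through $\mb x^0$, which may be zero or any estimate on a prior hierarchical support. An accurate estimate saves iterations. No overlap with the true support is needed for convergence. The noise bound is not an effect of scaling: applying first $\mb I\otimes\mb Q_t$ and then $\mb P_t\otimes\mb I$ shows that (\ref{stack}) has $\delta^{(3)}\le3\delta$.
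\end{remark}

\section{Further Discussions}

\subsection{A Limit of Coherence Conditions}
Let $d=1$, and let $\mb D$ have unit-norm columns $\mb D_i$. Restricting the cumulative coherence of \cite{Tropp04} to hierarchical supports $\Xi$ gives
\[
\mu_{\rm hi}=\max_i\max_\Xi\sum_{j\in\Xi\setminus\{i\}}|\mb D_i\HH\mb D_j| .
\]
The next bound is a hierarchical analogue of a Welch-type bound of Schnass and Vandergheynst \cite{SV}.

\begin{proposition}\label{prop:welch}
Every such matrix satisfies $M\ge(1+\mu_{\rm hi})^{-2}\prod_{t=1}^n\min\{N_t,k_t^2\}$.
\end{proposition}

Thus, if $N_t\ge k_t^2$ for all $t$, the condition $\mu_{\rm hi}\le1$ requires $M\ge K^2/4$ at every depth. Our construction uses coherence only within individual factors. The proposition does not concern the hierarchical block coherence of \cite{Lu}, which maximizes a spectral norm over all pairs of disjoint column sets of a given size.

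\subsection{Fourier Measurements}
The list in \textbf{Theorem~\ref{thm:rows}} does not depend on the factors, so it also applies when the transform is dictated by the application.

\begin{corollary}\label{cor:fourier}
Let $d=1$, and let each $\mb F_t\in\C^{N_t\times N_t}$ have orthogonal columns and entries of modulus $1$, as a discrete Fourier matrix does. One can deterministically select a list of $M\le\overline M$ rows of $\mb F_1\otimes\cdots\otimes\mb F_n$ which, scaled by $M^{-1/2}$, form a matrix with $\delta^{(3)}\le\delta$. The number of arithmetic operations and comparisons is polynomial in $N$ and $\overline M$.
\end{corollary}

\subsection{The Role of Depth}
For $n=1$ the model is ordinary block sparsity, and (\ref{mainbound}) does not improve on coherence. The same holds for other small depths, including $n=2$. The constants in (\ref{par}) are very large, so the results concern the achievable exponent and do not give a practical design. For this reason we report no simulations.

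\section{Proofs of Theorems}

\subsection{Proof of \textbf{Theorem~\ref{thm:rows}}}
\begin{IEEEproof}
\textbf{\emph{Construction.}} We treat the modes from last to first, in $m$ stages of $r$ modes each. The initial list consists of $g^{2n_0}$ copies of the empty tuple.

Suppose that after $j<m$ stages we have a list $(\omega^z)_{z\in[R]}$ for the last $jr$ modes, with
\[
R=K'g^{2n_0+6jr},
\]
where $K'$ is the product of their sparsities. By (\ref{par2}) and $k_t\le q/g^8$,
\begin{equation}\label{slack}
K'/R\le g^{-\nu},\qquad R\le q^{n_0}\le q^\nu .
\end{equation}
In particular, the maps $\pi_t$ of \textbf{Lemma~\ref{lem:cond}} are defined on $[R]$. Relabel the preceding $r$ modes as $1,\dots,r$. The new list has one point for each
\[
(z,u,y_1,\dots,y_r)\in[R]\times\Sigma\times Y_{k_1}\times\cdots\times Y_{k_r},
\]
namely
\begin{equation}\label{rule}
\big(\sigma_1(y_1),\dots,\sigma_r(y_r),\omega^z\big),\qquad\text{where }\sigma_t=u+\pi_t(z).
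\end{equation}
Its length is $Rg^{6r}k_1\cdots k_r$, as required. The list after $m$ stages is $\Omega$.

\textbf{\emph{Induction hypothesis.}} Let $\mb C$ be the matrix after $j$ stages. Its rows are the listed rows of the Kronecker product of the last $jr$ factors, scaled by $R^{-1/2}$. We claim that every vector $\mb x'$ that is hierarchically sparse in these modes satisfies
\begin{equation}\label{ind}
(1-2/g)^{j(r+1)}\|\mb x'\|^2\le\|\mb C\mb x'\|^2\le(1+2/g)^{j(r+1)}\|\mb x'\|^2 .
\end{equation}
For $j=0$, the matrix $\mb C$ is a single unit column and the claim holds. Assume (\ref{ind}). Let $\mb C'$ be the next matrix, and let $\mb x$ be hierarchically sparse in its modes.

\textbf{\emph{Reduction to one path.}} Let $\Xi$ be the set of $i\in[N_1]\times\cdots\times[N_r]$ with $\mb x[i]\ne\mb0$. It is a hierarchical support, and (\ref{ind}) applies to each $\mb x[i]$. Put $\mb f_z(i)=(\mb C\mb x[i])_z$, and form $\mb A_t^\sigma$ from $\mb B_t$ and $k_t$ as in \textbf{Lemma~\ref{lem:sample}}. By (\ref{rule}),
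\begin{equation}\label{energy}
\|\mb C'\mb x\|^2=\sum_{z\in[R]}\E_u\big\|(\mb A_1^{u+\pi_1(z)}\otimes\cdots\otimes\mb A_r^{u+\pi_r(z)})\mb f_z\big\|^2 .
\end{equation}
For $i\in\Xi$, let $\mathcal B_t(i)$ be the set of seeds for which (\ref{good}) fails for $\mb B_t$ and $S=S_t(i)$. These sets depend on neither $z$ nor $u$. By \textbf{Lemma~\ref{lem:sample}}, each has at most $g^{-p/2}|\Sigma|$ elements. Define
\[
b_i(z,u)=|\{t:u+\pi_t(z)\in\mathcal B_t(i)\}| .
\]
A good seed gives eigenvalues in $[1-2/g,1+2/g]$, and every seed gives eigenvalues in $[0,q]$. Applying \textbf{Lemma~\ref{lem:path}} to (\ref{energy}) yields
\begin{align}
\|\mb C'\mb x\|^2&\ge(1-2/g)^r\sum_{i\in\Xi}\sum_z|\mb f_z(i)|^2\,\Pr_u[b_i(z,u)=0],\label{low}\\
\|\mb C'\mb x\|^2&\le(1+2/g)^r\sum_{i\in\Xi}\sum_z|\mb f_z(i)|^2\,\E_u\,q^{b_i(z,u)}.\label{up}
\end{align}

\textbf{\emph{Lower bound.}} For fixed $z$, each $u+\pi_t(z)$ is uniform in $\Sigma$. Hence
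\begin{equation}\label{union}
\Pr_u[b_i(z,u)\ge1]\le rg^{-p/2}\le g^{-p/4-1},
\end{equation}
where we used $r\le g$ and $p\ge8$. Since $\sum_z|\mb f_z(i)|^2=\|\mb C\mb x[i]\|^2$, (\ref{low}) gives the lower bound in (\ref{ind}) for $j+1$.

\textbf{\emph{Upper bound.}} We have $q^{p/(4s)}=g^{p/4}$ and $q^r\le g^{\nu/4}$. Thus every integer $0\le b\le r$ satisfies
\begin{equation}\label{split}
q^b\le1+g^{p/4}\,\mb 1[b\ge1]+g^{\nu/4}\,\mb 1[b>p/(4s)] .
\end{equation}
Fix $i$ and $u$, and apply \textbf{Lemma~\ref{lem:cond}} to the translates $\mathcal B_t(i)-u$. At most $g^{\nu/2}$ indices $z$ have $b_i(z,u)>p/(4s)$. The entries of $\mb C$ have modulus at most $R^{-1/2}$, and $\mb x[i]$ has at most $K'$ nonzero entries. The Cauchy--Schwarz inequality and (\ref{slack}) therefore give $|\mb f_z(i)|^2\le g^{-\nu}\|\mb x[i]\|^2$ for every $z$. Combining these facts with (\ref{union}) and (\ref{split}), we obtain
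\[
\sum_z|\mb f_z(i)|^2\,\E_u\,q^{b_i(z,u)}\le\Big(1+\frac1g\Big)\|\mb C\mb x[i]\|^2+g^{-\nu/4}\|\mb x[i]\|^2
\le\Big(1+\frac2g\Big)^{j(r+1)+1}\|\mb x[i]\|^2 .
\]
Substitution into (\ref{up}) gives the upper bound in (\ref{ind}) for $j+1$.

Finally, $m(r+1)\le2n_0$ and $4n_0/g\le1$. For $j=m$, the two factors in (\ref{ind}) therefore lie between $1-4n_0/g$ and $e^{4n_0/g}\le1+8n_0/g$.
\end{IEEEproof}

\subsection{Proof of \textbf{Theorem~\ref{thm:main}}}
\begin{IEEEproof}
Take $s=2\lceil17/\varepsilon\rceil$ in (\ref{par}).

\textbf{\emph{Grouping the modes.}} Scan the modes in order, and close a group as soon as the product of its sparsities exceeds $K^{1/n_0}$. Fewer than $n_0$ groups are closed. The remaining modes form one more group, and we add empty groups until there are exactly $n_0$.

Regard group $t$ as one mode. Let $\hat N_t$ be the product of its dimensions, and let $\hat k_t$ be three times the product of its sparsities, with empty products equal to $1$. Then
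\[
\hat k_t\le\kappa\triangleq3k_*K^{1/n_0},\qquad\prod_t\hat k_t=3^{n_0}K .
\]
A union of three of the original hierarchical supports is a hierarchical support of order $(\hat k_1,\dots,\hat k_{n_0})$. Let $g$ be the least power of two with
\[
g\ge\max\{C_0n_0^2,\ 8n_0/\delta,\ (3\kappa L)^{4/s}\},
\]
and let $q=g^s$. Then $\hat k_t\le g^{s/4}\le q/g^8$.

\textbf{\emph{The factors.}} We use the powering construction of Alon \emph{et al.} \cite{AGHP}. Since $s$ is even, $\sqrt q$ is a power of two. For $i\in[\hat N_t]$, let $f_i\in\F_2[X]$ have the binary digits of $i$ as its coefficients, so that $\deg f_i<L$. Index $q$ rows by the pairs $(\alpha,\beta)\in\F_{\sqrt q}^2$, and set
\[
\mb B_t((\alpha,\beta),i)=(-1)^{{\rm Tr}(\beta f_i(\alpha))},
\]
where ${\rm Tr}$ is the trace to $\F_2$. For $i\ne j$, averaging over $\beta$ shows that the normalized inner product of columns $i$ and $j$ equals the fraction of $\alpha$ that are roots of $f_i-f_j$. In particular,
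\begin{equation}\label{coh}
q^{-1}|(\mb B_t)_i\HH(\mb B_t)_j|\le3L/\sqrt q\qquad(i\ne j).
\end{equation}
By Gershgorin's theorem, the left side of (\ref{base}) is at most $3\kappa L/\sqrt q\le g^{-s/4}\le1/g$ for $|S|\le\hat k_t$.

\textbf{Theorem~\ref{thm:rows}} now gives a sign matrix $\mb D_0$ with $M_0=3^{n_0}Kg^{8n_0}$ rows. For the original hierarchy and block length $1$, it has $\delta^{(3)}(\mb D_0)\le8n_0/g\le\delta$. Put $\mb D=\mb D_0\otimes\mb H$. Since $\mb H\HH\mb H=\mb I$, we have $\delta^{(3)}(\mb D)\le\delta$. Each row of each factor is a character of the binary digits of the column index. This proves the statement about Walsh functions.

\textbf{\emph{Number of rows.}} The choice of $g$ gives
\begin{equation}\label{gbound}
g\le144C_0n_0^3\,(k_*L/\delta)\,K^{4/(sn_0)} .
\end{equation}
As $k_*L/\delta\ge2$, it follows that
\begin{equation}\label{Mbound}
M\le2dM_0\le dK^{1+32/s}(k_*L/\delta)^{O(n_0\log n_0)} .
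\end{equation}
Let $C(\varepsilon)$ be a large absolute multiple of $sn_0\log n_0$. Then (\ref{mainbound}) holds, and (\ref{par2}) gives the stated size of $C(\varepsilon)$.

\textbf{\emph{Computation.}} The preprocessing finds irreducible polynomials for $\F_q$ and $\F_{\sqrt q}$, and the $J$ primes used in \textbf{Lemma~\ref{lem:cond}}. Exhaustive search takes time polynomial in $q^\nu\le g^{2sn_0}$, which is at most $\overline M^{\,8}$ by (\ref{gbound}). An entry is then obtained from (\ref{rule}) by $n_0^{O(1)}L$ operations on integers and field elements of $O(\nu\log q+L)$ bits. Since $s\le n_0$ and $n_0\log g\le\log M$, this takes time polynomial in $\log M$ and $L$.

For fast multiplication, order the data that specify a row as they are introduced. The initial index comes first, and each stage adds $u,y_r,\dots,y_1$ in this order. The coordinate $\omega_t$ depends only on the data up to the symbol $y$ of grouped mode $t$. Let $\mathcal R_t$ be the set of these truncated data, so that $|\mathcal R_t|\le g^{8n_0}\hat k_t\cdots\hat k_{n_0}$, and let $\mathcal R_{n_0+1}$ be a single point. For $\mb x$ supported in $\Xi$, start from $F_{n_0+1}(\cdot,i)=\mb x(i)$ and compute
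\[
F_t(\tau,v)=\sum_{j:\,(v,j)\in\Xi_t}\mb B_t(\omega_t(\tau),j)\,F_{t+1}(\tau',(v,j)),\qquad\tau\in\mathcal R_t,\ v\in\Xi_{t-1}.
\]
Here $\tau'$ is the truncation of $\tau$ to $\mathcal R_{t+1}$, and prefixes refer to grouped modes. Then $F_1=\sqrt{M_0}\,\mb D_0\mb x$. Step $t$ has $|\mathcal R_t||\Xi_t|\le\kappa M_0$ terms, and the adjoint is applied by running the adjoint steps in reverse order. With the fast Hadamard transform for $\mb H$, the total cost is $n_0\kappa M(L\log M)^{O(1)}$. This is at most $\overline M$ by (\ref{Mbound}), because $32/s+1/n_0\le\varepsilon$ and $\log_2(dK)\le L$.
\end{IEEEproof}

\subsection{Proof of \textbf{Theorem~\ref{thm:alg}}}
\begin{IEEEproof}
Fix $l$ and put $\mb h=\mb x-\mb x^l$. By (\ref{system}) and (\ref{stack}),
\[
\boldsymbol\xi_t\triangleq\mb w_t-(\mb I\otimes\mb Q_t)\mb x=\big((\mb P_t\HH\mb P_t-\mb I)\otimes\mb I\big)(\mb I\otimes\mb Q_t)\mb h+\sqrt n\,(\mb P_t\HH\otimes\mb I)\mb e_t .
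\]
Let $\Gamma_t$ be the union of $V_t$ and the sets of length-$t$ prefixes of the supports of $\mb x$ and $\mb x^l$. It is a union of three hierarchical supports in the first $t$ modes. Each $\mb h[v]$ is supported in a union of two hierarchical supports in the remaining modes. The HiRIP of $\mb P_t$ and $\mb Q_t$ therefore gives
\begin{equation}\label{xi}
\sum_{v\in\Gamma_t}\|\boldsymbol\xi_t[v]\|^2\le(1+\delta)a_t^2,\qquad a_t\triangleq\delta\|\mb h\|+\sqrt n\,\|\mb e_t\| .
\end{equation}

Call $v\in(V_{t-1}\times[N_t])\setminus V_t$ \emph{missed} at depth $t$ if $\mb x[v]\ne\mb0$. Each element of $V_{t-1}$ has at most $k_t$ nonzero children, and exactly $k_t$ of its children are kept. We can thus match the missed prefixes $v$ injectively to kept siblings $v'$ with $\mb x[v']=\mb0$. The selection rule gives
\[
\|\mb Q_t\mb x[v]\|\le\|\mb w_t[v]\|+\|\boldsymbol\xi_t[v]\|\le\|\mb w_t[v']\|+\|\boldsymbol\xi_t[v]\|=\|\boldsymbol\xi_t[v']\|+\|\boldsymbol\xi_t[v]\| .
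\]
All these prefixes are distinct elements of $\Gamma_t$. By (\ref{xi}) and the HiRIP of $\mb Q_t$,
\[
\sum_{v\text{ missed at depth }t}\|\mb x[v]\|^2\le\frac{2(1+\delta)}{1-\delta}\,a_t^2 .
\]
Every nonzero block of $\mb x$ outside $V_n$ lies under exactly one missed prefix. For $v\in V_n$, we have $\mb x^{l+1}[v]-\mb x[v]=\mb H\HH\boldsymbol\xi_n[v]$. Since $\delta\le1/8$, we conclude that
\[
\|\mb x^{l+1}-\mb x\|^2\le\frac{3(1+\delta)}{1-\delta}\sum_ta_t^2\le4\sum_ta_t^2 .
\]
By Minkowski's inequality,
\[
\|\mb x^{l+1}-\mb x\|\le2\sqrt n\,(\delta\|\mb h\|+\|\mb e\|)\le\tfrac14\|\mb x^l-\mb x\|+2\sqrt n\,\|\mb e\|,
\]
and iterating proves the error bound.

Let $\overline M_P$ and $\overline M_Q$ be the bounds (\ref{mainbound}) for $\mb P_t$ and $\mb Q_t$. For $t=n$, take $\overline M_Q=O(dL)$. Since $n\le L$ and $L\ge2$, we have $n\overline M_P\overline M_Q\le dK^{1+\varepsilon}(k_*L)^{O(C(\varepsilon))}$, which bounds the number of rows. By \textbf{Theorem~\ref{thm:main}}, applying $\mb I\otimes\mb Q_t$ and then $\mb P_t\otimes\mb I$ to $\mb x^l$ costs $O(\overline M_P\overline M_Q)$ operations. The candidate set is the union of the $N_t$ hierarchical supports $V_{t-1}\times\{j\}$. Hence the adjoint step, the norms and the selection cost $O(N_t\overline M_P\overline M_Q)$ operations. Summing over $t$ completes the proof.
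\end{IEEEproof}

\section{Conclusions}
For deep hierarchies in which no single mode dominates, explicit matrices attain the HiRIP with asymptotically the same sparsity exponent as random matrices. A recursive block selection algorithm turns this into uniform and stable recovery. The gain cannot be seen from cumulative coherence. It comes from sharing the cost of derandomization among the modes. Two questions remain open: whether $C(\varepsilon)$ can be made polynomial in $1/\varepsilon$, and how much can be gained with only two or three modes.

\appendix

\subsection{Proof of \textbf{Lemma~\ref{lem:path}}}
\begin{IEEEproof}
We use induction on the number of factors, the case of no factors being trivial. Put $\mb A'=\mb A_2\otimes\cdots\otimes\mb A_r$. The set $S_1$ and the numbers $\lambda_1^\pm$ do not depend on $i$, and
\[
(\mb A_1\otimes\mb A')\mb f=\sum_{j\in S_1}(\mb A_1)_j\otimes\mb A'\mb f[j].
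\]
The squared norm of this vector lies between $\lambda_1^-\sum_j\|\mb A'\mb f[j]\|^2$ and $\lambda_1^+\sum_j\|\mb A'\mb f[j]\|^2$. Apply the induction hypothesis to each $\mb f[j]$ with the set $\{i':(j,i')\in\Xi\}$, and use $\lambda_1^-\ge0$.
\end{IEEEproof}

\subsection{Proof of \textbf{Lemma~\ref{lem:sample}}}
\begin{IEEEproof}
The squared Frobenius norm of $\mb A_S^\sigma$ is at most $k\le q$, which proves the first claim.

Let $\mb b_y$ be row $\sigma(y)$ of $\mb B_S$, and let $\mb G=q^{-1}\mb B_S\HH\mb B_S$. Put
\[
\mb X_y=\frac{\mb b_y\HH\mb b_y-\mb G}{kg^5},\qquad\mb Z=\sum_{y\in Y_k}\mb X_y=(\mb A_S^\sigma)\HH\mb A_S^\sigma-\mb G .
\]
For a uniform seed, any $p$ of the values $\sigma(y)$ are independent and uniform. Each term in the expansion of $\tr\mb Z^p$ involves at most $p$ of them. We may therefore compute $\E\tr\mb Z^p$ as if all the rows were independent.

The matrix Bernstein inequality \cite[Thm.~1.4]{Tropp12} states that independent, centered, Hermitian matrices of size at most $k$, with $\|\mb X_y\|\le b$ and $\|\sum_y\E\mb X_y^2\|\le v$, satisfy
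\[
\Pr[\|\mb Z\|\ge a]\le2k\exp\Big(-\frac{a^2/2}{v+ab/3}\Big).
\]
Both $\mb b_y\HH\mb b_y$ and $\mb G$ are positive semidefinite with norm at most $k$. Thus we may take $b=g^{-5}$, and $\|\mb Z\|\le k$ always. Also $\E(\mb b_y\HH\mb b_y-\mb G)^2\preceq k\mb G\preceq2k\mb I$, so we may take $v=2g^{-5}$. With $a=g^{-2}$, the probability is at most $2ke^{-g/5}$. Consequently,
\[
\E\tr\mb Z^p\le k\big(g^{-2p}+2k^{p+1}e^{-g/5}\big)\le2kg^{-2p}.
\]
The last step uses $2k^{p+1}g^{2p}\le q^{p+1}\le g^{2r}\le e^{2r\sqrt g}\le e^{g/5}$, which holds because $g\ge100r^2$.

Since $p$ is even, Markov's inequality gives, for a uniform seed,
\[
\Pr[\|\mb Z\|>1/g]\le2kg^{-p}\le g^{s-p}\le g^{-p/2}.
\]
Together with $\|\mb G-\mb I\|\le1/g$, this proves (\ref{good}).
\end{IEEEproof}

\subsection{Proof of \textbf{Lemma~\ref{lem:cond}}}
\begin{IEEEproof}
\textbf{\emph{Incidences.}} Let $\ell$ be prime. We use two published bounds on the number $I$ of incidences between $P$ points and $P$ lines in $\F_\ell^2$. Stevens and de Zeeuw \cite[Thm.~3]{SdZ} give $I=O(P^{22/15})$ when $P^{11}$ is at most a suitable constant times $\ell^{15}$. Vinh \cite[Thm.~3]{Vinh} gives $I\le P^2/\ell+\sqrt\ell\,P$ for all $P$.

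Use the first bound for $P\le\ell^{6/5}$; bounded $\ell$ only affects the constant. Use the second for $P>\ell^{6/5}$, where $\sqrt\ell\,P\le P^{17/12}\le P^{22/15}$. Adding points or lines cannot decrease $I$. Hence at most $P$ points and at most $P$ lines always satisfy
\begin{equation}\label{inc}
I\le C_1(P^{22/15}+P^2/\ell).
\end{equation}

\textbf{\emph{One step.}} Let $a\ge\Lambda$ be an integer, and let $\ell$ be the least prime in the interval from $a$ to $2a$. Regard the three base-$a$ digits $z_1,z_2,z_3$ of $z\in[a^3]$ as elements of $\F_\ell$. For $u\in[\Lambda]$, put
\[
\psi_u(z)=\big(z_2+uz_1,\ z_3+z_1(z_2+uz_1)\big)\in\F_\ell^2 .
\]
These are projections of the Heisenberg group, whose connection with planar incidences is known over the reals \cite{FOP}. Reduce the least nonnegative representatives of both coordinates modulo $a$, and read them as two digits. This defines $\phi_u:[a^3]\to[a^2]$, and the reduction is at most four-to-one.

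Let $u\ne u'$, $\lambda=u'-u$, $\psi_u(z)=(\alpha,\beta)$ and $\psi_{u'}(z)=(\alpha',\beta')$. These two values determine $z$, since $z_1=(\alpha'-\alpha)/\lambda$. They also satisfy $\lambda(\beta'-\beta)=(\alpha'-\alpha)^2$. Equivalently, the point $(\alpha',\lambda\beta'-\alpha'^2)$ lies on the line
\[
Y=-2\alpha X+\lambda\beta+\alpha^2 .
\]
As $\ell$ is odd, distinct pairs $(\alpha',\beta')$ give distinct points and distinct pairs $(\alpha,\beta)$ give distinct lines. Apply (\ref{inc}) to each pair $u\ne u'$. For any sets $\mathcal E_u\subseteq[a^2]$ of size at most $P$, we obtain
\begin{equation}\label{step}
|\{z:\phi_u(z)\in\mathcal E_u\text{ for at least two }u\}|\le C_2\Lambda^2(P^{22/15}+P^2/a).
\end{equation}

\textbf{\emph{Iteration.}} Put $T_j=q^{p(3/2)^j}$, and identify $[T_0]$ with $\Sigma$ through base-$q$ digits. For $j<J$, the number $a=\sqrt{T_j}$ is an integer that is at least $\Lambda$, so one step gives $\Lambda$ maps from $[T_{j+1}]$ to $[T_j]$. Composing them gives $\Lambda^j$ maps from $[T_j]$ to $\Sigma$. Those for $j=J$ are $\pi_1,\dots,\pi_r$. Define
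\[
\rho_0=1-\frac1{2s},\qquad\rho_{j+1}=\rho_j-\frac{\rho_j(1-\rho_j)}{90}.
\]
Note that $T_0^{\rho_0}=g^{-p/2}|\Sigma|$. We prove the following statement by induction on $j$: if each of the $\Lambda^j$ compositions is assigned a bad set of at most $T_0^{\rho_0}$ seeds, then all but at most $T_j^{\rho_j}$ elements of $[T_j]$ are sent to the assigned bad set by at most $j\Lambda^{j-1}$ compositions.

The case $j=0$ is immediate. For the step to $j+1$, let $\mathcal E_u\subseteq[T_j]$ be the exceptional set for the compositions that begin with $\phi_u$. If $\phi_u(z)\in\mathcal E_u$ for at most one $u$, then the number of bad compositions for $z$ is at most
\[
\Lambda^j+\Lambda\cdot j\Lambda^{j-1}=(j+1)\Lambda^j.
\]
By (\ref{step}) with $P=T_j^{\rho_j}$, the number of other $z$ is at most
\[
C_2\Lambda^2\Big(T_{j+1}^{44\rho_j/45}+T_{j+1}^{(4\rho_j-1)/3}\Big)\le2C_2\Lambda^2\,T_{j+1}^{\rho_j-\rho_j(1-\rho_j)/45}.
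\]
The sequence $\rho_j\log T_j$ is increasing, and $1-\rho_j\ge1/(2s)$. For $C_0\ge2C_2$, it follows that
\[
T_{j+1}^{\rho_j(1-\rho_j)/90}\ge T_0^{1/(360s)}=g^{p/360}\ge g\ge2C_2\Lambda^2 .
\]
The number of exceptions is therefore at most $T_{j+1}^{\rho_{j+1}}$, which completes the induction.

Finally,
\[
\frac{\rho_{j+1}}{1-\rho_{j+1}}=\frac{\rho_j}{1-\rho_j}\cdot\frac{89+\rho_j}{90+\rho_j}\le\frac{90}{91}\cdot\frac{\rho_j}{1-\rho_j},
\]
so $\rho_J\le2se^{-J/91}\le1/(2s)$. Thus $T_J^{\rho_J}\le g^{\nu/2}$. Since $J\Lambda^{J-1}=r/(4s^2)=p/(4s)$, the lemma follows.
\end{IEEEproof}

\subsection{Proof of \textbf{Proposition~\ref{prop:welch}}}
\begin{IEEEproof}
Let $\mb a$ be a nonnegative vector of length $N_t$. Let $A$ be the sum of its $k_t$ largest entries, and let $\tau$ be the smallest of these. Splitting each entry at the level $\tau$ gives
\[
\|\mb a\|\le\tau\sqrt{N_t}+(A-k_t\tau)\le A\max\{1,\sqrt{N_t}/k_t\}.
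\]
Apply this to the norms of the children of the root, then to the children of each selected child, and so on. For every $\mb f\in\C^N$ we obtain a hierarchical support $\Xi$ with
\[
\|\mb f\|\le\Big(\sum_{j\in\Xi}|\mb f(j)|\Big)\prod_t\max\{1,\sqrt{N_t}/k_t\}.
\]
The matrix $\mb D\HH\mb D$ has trace $N$ and rank at most $M$, so one of its rows has squared norm at least $N/M$. Taking this row as $\mb f$ gives $N/M\le(1+\mu_{\rm hi})^2\prod_t\max\{1,N_t/k_t^2\}$, which is the claim.
\end{IEEEproof}

\subsection{Proof of \textbf{Corollary~\ref{cor:fourier}}}
\begin{IEEEproof}
Group the modes and choose $q$ as in the proof of \textbf{Theorem~\ref{thm:main}}. Let $\mb F$ be the Kronecker product of the matrices in one group. It suffices to select $q$ rows of $\mb F$ that satisfy (\ref{coh}). This is trivial for an empty group. Otherwise, we use the standard method of pessimistic estimators \cite{Raghavan}.

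Consider the at most $4N^2$ functions $f(z)={\rm Re}\big(\zeta\,\overline{\mb F(z,i)}\mb F(z,j)\big)$ with $i\ne j$ and $\zeta^4=1$. Each has mean zero and modulus at most $1$. Choose the rows $z_1,\dots,z_q$ successively, with $z_l$ minimizing
\[
\Phi_l=\sum_f\prod_{h=1}^{l}\big(1+f(z_h)/\sqrt q\big).
\]
The average of $\Phi_l$ over $z_l$ is $\Phi_{l-1}$, so $\Phi_q\le4N^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every $f$ satisfies $\sum_hf(z_h)\le\sqrt q\,(1+\ln4N^2)$. The normalized inner products of distinct columns thus have modulus at most $\sqrt2\,(1+\ln4N^2)/\sqrt q$. This is at most $3L/\sqrt q$, because $L\ge2$.
\end{IEEEproof}

\end{document}
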